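# Merkle Hashing of Cyclic Graphs Modulo Bisimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Merkle hash computes the hash of a node from its label and the hashes of its successors. On a cyclic graph this rule becomes a system of equations, which existing schemes avoid by hashing whole strongly connected components. We show that the rule can be kept at every node while hashing modulo bisimilarity. For all $n$ and $\varepsilon$ we construct a keyed hash of $O(\log(n/\varepsilon))$ bits. On any fixed transition system of size at most $n$, deterministic or not, it satisfies the Merkle rule and identifies exactly the bisimilar nodes, with probability at least $1-\varepsilon$. The rule can be evaluated in polynomial time, but hashing a cyclic component takes exponential time.

We also give two polynomial-time schemes, built from an arbitrary digest function and correct unless they meet a collision in it. The first uses $O(\log n)$ digests and near-linear time when the bisimulation quotient is reducible. This includes $\lambda$-terms modulo context-sensitive $\alpha$-equivalence. The second uses $O(\sqrt n\log n)$ digests on all systems.

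## 1 Introduction

Blaauwbroek, Olšák and Geuvers [3] showed that context-sensitive $\alpha$-equivalence of $\lambda$-terms is bisimilarity of their term graphs, and that all subterms can be hashed accordingly in $O(n\log n)$ time. They note two limitations. Their algorithm does not cover mutual recursion or arbitrary transition systems. And unlike the scheme of Maziarz et al. [14], it does not let one derive the hash of an application from the hashes of its children. Both limitations come from cycles. This paper asks how much of ordinary recursive hashing survives in their presence.

### 1.1 Problem Description

A Merkle hash [15] is given by a *step function* $F$ and the equation

$$h(v)=F\bigl(\mathrm{lab}(v),\ \{h(w): w\in\mathrm{succ}(v)\}\bigr).\tag{M}$$

On an acyclic graph, (M) defines $h$. Barring collisions, two nodes then have the same hash exactly when they are bisimilar.

Now consider the streams

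$$\mathit{ones}=1:\mathit{ones},\qquad \mathit{more}=1:\mathit{ones}.$$

We could hash the first by digesting a description of its cycle, and the second by applying $F$. The results would differ, although the streams are equal. A party that knows only the hash of $\mathit{ones}$ cannot repair this by minimizing the graph, because it does not have the graph.

We therefore want one function $F$, fixed in advance, and a short hash $h$ with three properties:

1. Bisimilar nodes have the same hash, even when they lie in different graphs that are hashed separately.
2. Other pairs of nodes have different hashes.
3. Equation (M) holds at every node, including the nodes on cycles.

For a single cycle, the hash can carry a digest that tells $F$ where the cycle closes. But a component with $n$ nodes may contain $\Omega(n)$ disjoint cycles, and a short hash has no room to list them.

### 1.2 Fixed Points of a Random Step Function

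Suppose that $F$ is a random function with $q\ge2$ values. On $n$ nodes there are $q^n$ assignments, and a typical one satisfies (M) with probability $q^{-n}$. One might hope that a solution exists with reasonable probability. This is false.

**Example 1.1.** Let $z$ have successors $c_1,\dots,c_k$ with distinct labels, and let $c_i$ have successors $c_i$ and $z$. Fix $h(z)$. The equations for the $c_i$ are independent, and each is solvable with probability $1-(1-1/q)^q\le 3/4$. So (M) is solvable with probability at most $q(3/4)^k$, and hashes of $\Omega(k)$ bits are needed.

Our repair adds a *token* to each hash. Tokens are copied from successors, so a cycle can sustain a freely chosen one. This gives each $c_i$ many attempts at solving its equation. However, the tokens must be erased at $z$, or they would overwrite each other. The step function cannot know where erasure is wanted, so it erases at random, with a small probability.

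Each independent token thus supplies free bits, and each required erasure consumes some. We show that in *every* graph the erasing nodes can be chosen so that supply covers demand in all subgraphs at once. The right choice is a set $X$ that maximizes the number of cyclic components left after deleting $X$, minus $|X|$.

### 1.3 Merkle Hashing versus Hashing by Components

Helbling [8] sets the goal that the hash of a node should depend only on the hashes of its neighbours. His algorithm achieves this between strongly connected components and canonizes each component as a whole. Combined with minimization, that approach yields properties 1 and 2, but not property 3.

Hash-consing for regular trees [9, 13] does recognize that a new node equals a node on an old cycle. It does so by consulting a store of the graphs seen so far. Under (M), no store is consulted.

Equation (M) has two limits:

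- It determines the hashes of new *acyclic* structure placed above known nodes. It does not tell us how to hash a new cycle from the hashes of its exits alone.
- It does not make edits cheap. As observed in [3], changing a context may change the hash of every subterm. Equation (M) relates the hashes that nodes have within one graph.

### 1.4 Applications

In a content-addressed store that obeys (M), a client can name new acyclic data while holding only the addresses of the objects it refers to. The name is correct even if the data merely unrolls part of a stored cycle.

For $\lambda$-terms, we obtain a hash modulo context-sensitive $\alpha$-equivalence in which the hash of an application or abstraction is a function of the hashes of its children. Our two general schemes also apply to mutually recursive definitions modulo unfolding. Grabmayer and Rochel [7] translate these to term graphs that are bisimilar exactly when the infinite unfoldings agree.

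### 1.5 Contributions

We give three schemes. Below, $n$ bounds the number of nodes and $m$ counts nodes plus edges. A *word* holds a label, a node number or a digest.

| Theorem | Systems | Hash length | Time to hash a system | Can fail |
|---|---|---|---|---|
| 3.6 | all | $O(\log(n/\varepsilon))$ bits | exponential | with probability $\le\varepsilon$ over the key |
| 3.9 | reducible quotient | $O(\log n)$ words | $O(m\log n)$ | only on a digest collision |
| 3.12 | all | $O(\sqrt n\log n)$ words | polynomial | only on a digest collision |

The first is the main result. Distinguishing $n$ nodes already takes $\log_2 n$ bits, so its length is optimal up to a constant factor when $\varepsilon\ge n^{-O(1)}$. To our knowledge, no earlier scheme achieves properties 1–3 on all systems with sublinear length.

Section 2 fixes the definitions and Section 3 presents the schemes. Section 4 sketches their correctness. Complete proofs are in Appendix A.

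## 2 Definitions

### 2.1 Systems and Bisimilarity

**Definition 2.1 (system).** A *system* is a finite set $V$ of nodes, each with a label $\mathrm{lab}(v)$ from a finite alphabet $\Sigma$ and a set of successors $\mathrm{succ}(v)\subseteq V$.

A labelled transition $u\xrightarrow{a}w$ is represented by an extra node with label $a$, placed between $u$ and $w$. Applying (M) twice then expresses $h(u)$ in terms of $\mathrm{lab}(u)$ and the pairs $(a,h(w))$. The extra nodes count towards $n$.

**Definition 2.2 (bisimilarity).** A relation on nodes is a *bisimulation* if related nodes have equal labels and every successor of either is related to some successor of the other. Nodes are *bisimilar* if a bisimulation relates them. A system is *minimal* if no two distinct nodes are bisimilar.

Merging bisimilar nodes gives the *quotient*, which is minimal. Every path in the quotient that starts at the class of $v$ lifts to a path that starts at $v$.

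**Observation 2.3.** In a minimal system, distinct nodes differ in their label or in their set of successors.

### 2.2 Components

The *components* of a set $A\subseteq V$ are the strongly connected components of the subgraph it induces. A component is *cyclic* if it contains a cycle, possibly a self-loop. We write $c(A)$ for the number of cyclic components of $A$. The *exits* of a component $S$ are the successors of its nodes that lie outside $S$.

Suppose all nodes are reachable from a root. Then $w$ *dominates* $u$ if every path from the root to $u$ contains $w$. An edge $u\to w$ is a *back edge* if $w$ dominates $u$. The system is *reducible* if deleting the back edges leaves it acyclic.

### 2.3 Merkle Schemes

**Definition 2.4 (Merkle scheme).** A *Merkle scheme* consists of a step function $F$ and a partial function $h$ on the nodes of all systems. We require $h$ to be *invariant*: on bisimilar nodes, in the same system or in different ones, it has the same value or is undefined on both.

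The scheme is *correct on* a system if $h$ is defined on all its nodes, satisfies (M) at all of them, and gives different hashes to nodes that are not bisimilar.

By invariance, a scheme is correct on a system exactly when it is correct on the quotient. We therefore define our schemes on minimal systems. To compare separately hashed systems, one applies correctness to their disjoint union.

## 3 Solving the Merkle Equations

### 3.1 A Scheme of Logarithmic Length

Fix $n\ge1$ and $0<\varepsilon\le1$. Let $N$ be the least power of two with $N\ge12n/\varepsilon$, and put

$$q=N^6,\qquad \delta=N^{-2},\qquad [q]=\{0,\dots,q-1\}.$$

**Definition 3.1 (hashes and keys).** A hash is a tuple $(e,t,b,x)$ consisting of an *epoch* $e$, a *token* $t$, a *flag* $b\in\{0,1\}$ and a *number* $x\in[q]$. Epochs and tokens are either $0$ or pairs in $\{1,\dots,n\}\times[q]$. They are ordered lexicographically, with $0$ least. An *input* is a pair $(a,M)$ of a label and a set of at most $n$ hashes.

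The key has the following independent parts.

- A pairwise independent uniform function $\mathrm{tag}$, from descriptions of systems with at most $n$ nodes to $[q]$.
- For each epoch $e$, a $2n$-wise independent function $R_e$ from inputs to pairs $(b,x)$. Here $b=1$ with probability $\delta$, and $x$ is uniform and independent of $b$.
- For each epoch $e$, a uniform integer $s_e\in[q^{2n}]$.

Such functions are given by random polynomials over a binary field [19]. There are $nq+1$ epochs, so the key has polynomial length.

**Definition 3.2 (step function).** Let $e$ be the largest epoch in $M$ and let $(b,x)=R_e(a,M)$. If $b=1$, let $t=0$. Otherwise let $t$ be the largest token among the members of $M$ with epoch $e$. Then $F(a,M)=(e,t,b,x)$. The maximum of the empty set is $0$.

Now let $S$ be a cyclic component of a minimal system. Its *code* is the lexicographically least description of the subsystem reachable from $S$, over all numberings of that subsystem. An isomorphism is a bisimulation. Hence exactly one numbering attains the code, and distinct components have distinct codes. We use this numbering to break all ties below.

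The *epoch of $S$* is $(d,\mathrm{tag}(\mathrm{code}(S)))$, where $d$ is the number of nodes reachable from $S$.

**Definition 3.3 (candidates).** Let $S$ have epoch $e$. Choose $X\subseteq S$ to maximize

$$c(S\setminus X)-|X|.$$

The cyclic components $B_1,\dots,B_\beta$ of $S\setminus X$ are the *blocks*. Number them so that $i\ge j$ whenever $B_i$ reaches $B_j$ within $S\setminus X$.

A *candidate* consists of an injection $x:S\to[q]$ and values $\nu_1,\dots,\nu_\beta\in[q]$. It assigns the hashes

$$h(v)=\begin{cases}(e,0,1,x(v))&\text{if }v\in X,\\ (e,t(v),0,x(v))&\text{if }v\in S\setminus X.\end{cases}$$

Here $t(v)=(i,\nu_i)$ for the largest $i$ such that $v$ reaches $B_i$ within $S\setminus X$, and $t(v)=0$ if there is no such $i$.

Given hashes for the exits, write $\mathrm{in}_h(v)=(\mathrm{lab}(v),h(\mathrm{succ}(v)))$. The candidate is a *solution* if, for every $v\in S$, the pair $R_e(\mathrm{in}_h(v))$ equals the flag and number of $h(v)$.

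**Observation 3.4.** Suppose that all exits have epochs below $e$. In every candidate, the token of a node $v\notin X$ is the largest token of its successors in $S$. Every node of $S$ has a successor in $S$. Hence every solution satisfies (M) on $S$.

**Definition 3.5 (hash function).** Process the components of a minimal system, successors first. Hash an acyclic component by (M). For a cyclic component with epoch $e$, list its $Z$ solutions in lexicographic order and take the one with index $s_e\bmod Z$.

The hash of a node is undefined if it reaches more than $n$ nodes, or if it reaches a component with $Z=0$.

The hash of a node depends only on the key and on the isomorphism type of the rooted subsystem reachable from it. So $h$ is invariant. By induction, the epoch of $h(v)$ is the largest epoch of a cyclic component reachable from $v$. In particular, the hypothesis of Observation 3.4 always holds.

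**Theorem 3.6 (correctness of the short scheme).** *For every system with at most $n$ nodes, chosen independently of the key, the scheme is correct with probability at least $1-\varepsilon$. Hashes have $O(\log(n/\varepsilon))$ bits. The key length and the time to evaluate $F$ are polynomial in $n$, $1/\varepsilon$ and $\log|\Sigma|$. The function $h$ is computable in exponential time.*

### 3.2 An Efficient Scheme for Reducible Systems

To avoid exhaustive search, we cut every cycle at a *pivot* and tell $F$ how to recognize the pivots. Let $H$ be any function from strings to one-word digests, computable in linear time. Arguments of $H$ are encoded unambiguously, with sets sorted.

We use three published algorithms.

- The quotient of a system can be computed in $O(m\log n)$ time [16].
- A colouring of a digraph has a coarsest refinement in which nodes of equal colour have equally many successors of each colour. It can be computed in $O(m\log n)$ time, with an isomorphism-invariant numbering of the colours [2].
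- For a strongly connected digraph $B$, the size of the largest component of $B\setminus\{z\}$ can be computed for all nodes $z$ in total linear time [6].

**Definition 3.7 (names).** Process the components of a minimal system, successors first. In a cyclic component $S$, colour each node $v$ by

$$H\bigl(2,\mathrm{lab}(v),\mathrm{name}(\mathrm{succ}(v)\setminus S)\bigr)$$

and refine this colouring. If the result does not number the nodes of $S$ injectively, leave $h$ undefined on $S$ and on all nodes that reach it.

Otherwise, let $\mathrm{id}(S)=H(3,L)$, where $L$ lists, in numbered order, each node's initial colour and the numbers of its successors in $S$. By any deterministic rule on the numbered graph, choose a set of *pivots* that meets every cycle of $S$.

For all nodes, in cyclic and acyclic components, put

$$\mathrm{raw}(v)=H\bigl(0,\mathrm{lab}(v),\mathrm{name}(\mathrm{succ}(v))\bigr),$$

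$$\mathrm{name}(v)=\begin{cases}H(1,\mathrm{id}(S),\text{number of }v)&\text{if }v\text{ is a pivot of }S,\\ \mathrm{raw}(v)&\text{otherwise.}\end{cases}$$

The recursion is well-founded because the pivots meet every cycle. The *rule* of a pivot $z$ is the pair $(\mathrm{raw}(z),\mathrm{name}(z))$, and its first entry is the *trigger*.

Names already satisfy (M) away from the pivots. What remains is to deliver each rule to its pivot, with only a few rules in any one hash.

**Definition 3.8 (nested scheme).** Let $P_{<j}$ be the set of pivots of level below $j$, starting with $P_{<1}=\emptyset$. Every cyclic component $B$ of $V\setminus P_{<j}$ receives one pivot $z$ of level $j$. Choose it to minimize the size of the largest component of $B\setminus\{z\}$, breaking ties by node number. The *depth* $r$ is the number of levels that contain a pivot.

The hash of $v$ consists of its name and one slot for each level, with trailing empty slots omitted. A nonempty slot holds a time and a rule. Slots are ordered lexicographically, and the empty slot is least and has time $0$. Slot $j$ is empty on $P_{<j}$. On the components of $V\setminus P_{<j}$ it is defined as follows, successors first.

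- On a cyclic component $B$, it holds the rule of the level-$j$ pivot of $B$. Its time is one more than the largest time in slot $j$ of an exit of $B$, or $1$ if there is no exit.
- On an acyclic component $\{v\}$, it is the largest slot $j$ of a successor of $v$.

The step function computes the raw digest from the label and the names in $M$, and takes the maximum of each slot over $M$. If the raw digest is the trigger in one of the resulting slots, it takes the first such slot, uses the name stored there, and empties all later slots. Otherwise it uses the raw digest as the name and keeps all slots.

**Theorem 3.9 (correctness of the nested scheme).** *The nested scheme is correct on every system for which the computation of $h$ meets no collision of $H$. Hashes have $O(r+1)$ words and are computed in $O(m(r+\log n))$ time in total. If the quotient is reducible, then $r\le\log_2n+1$.*

For a closed $\lambda$-term we use the graph of [3]. It is the syntax tree with labelled transitions to children, together with a transition $\uparrow$ from each variable to its binder. Context-sensitive $\alpha$-equivalence is bisimilarity in these graphs.

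**Corollary 3.10.** *Barring collisions of $H$, all subterms of a closed $\lambda$-term of size $n$ can be hashed modulo context-sensitive $\alpha$-equivalence in $O(n\log n)$ time, with hashes of $O(\log n)$ words that satisfy (M).*

### 3.3 An Efficient Scheme for Arbitrary Systems

In general the depth can be linear. We can do better by letting each short cycle carry its own rules, because few nodes suffice to meet all the long cycles.

**Definition 3.11 (cycle scheme).** In a cyclic component $S$ with $k$ nodes, let $\rho=\lceil\sqrt k\log_2(2k)\rceil$. Greedily choose a maximal family of disjoint cycles of length at most $2\rho$. Let $Y$ be the set given by Lemma A.7, which meets every cycle on the remaining nodes. The pivots are the nodes of $Y$ and all nodes on the chosen cycles.

A hash consists of a name and two tables.

- The *shared table* of a node of $S$ holds a time and the rules of $Y$. The time is one more than the largest time at an exit of $S$, or $1$ if there is no exit. An acyclic component takes the lexicographically largest shared table of a successor, or an empty table with time $0$ if it has none.
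- The *local table* of a node on a chosen cycle holds the rules of all nodes on that cycle. All other nodes have an empty local table.

The step function computes the raw digest and takes the largest shared table in $M$. If the digest is a trigger in a local table of $M$, it copies the least such table and takes the name from it. Otherwise the new local table is empty. The name then comes from the shared table if the digest is a trigger there, and is the raw digest if not.

**Theorem 3.12 (correctness of the cycle scheme).** *The cycle scheme is correct on every system for which the computation of $h$ meets no collision of $H$. Hashes have $O(\sqrt n\log n)$ words, and both $h$ and $F$ are computable in polynomial time.*

## 4 Sketch of Correctness Proofs

*Theorem 3.6.* We bound the second moment of the number of solutions. Two candidates are correlated through the set $A$ of nodes at which the second uses an input of the first. For both to be solutions, the second must reuse hashes of the first on $A$ and on its successors.

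Each successor outside $A$, and each block that is touched, makes such a coincidence less likely by a factor $q$. In the other direction, each flagged node in $A$ raises the correlation by a factor $1/\delta$, and each cyclic component of $A$ multiplies the number of possible overlaps. The maximality of $X$ implies that the first two quantities together are at least the last two. So the number of solutions is concentrated around its mean.

Concentration also shows that selecting a solution hardly biases $R_e$. The acyclic nodes above the component therefore rarely collide.

*Theorems 3.9 and 3.12.* Without collisions, raw digests are distinct, so a rule fires only at its own pivot. Times ensure that a rule is not displaced within the component that needs it. The depth bound follows from a centroid of the dominator tree, and the size of $Y$ from a ball-growing argument.

## 5 Related and Future Work

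The closest earlier work [3, 8, 9, 13, 14] was discussed in Section 1.

**Recursive encodings of cyclic objects.** Cantone and Policriti [4] study a real-valued version of the Ackermann encoding whose defining recursion extends to non-well-founded sets. Its values have unbounded precision. For deterministic systems one can also use a linear step function with random matrix coefficients. The standard guarantee for this approach, from noncommutative identity testing [20], requires a dimension linear in $n$.

**Origins of the techniques.** The idea that disjoint cycles can carry free values comes from guessing games [17]. The quantity maximized in Definition 3.3 is a directed analogue of Jung's scattering number [10]. The passage from a fixed solution to a selected one is the planting argument for random constraint problems [1]. The least possible depth of a nested choice of pivots is Eggan's cycle rank [5]. The existence of headers in Lemma A.5 is classical [11], and Lemma A.7 is standard region growing [12, 18].

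**Open problems.** We do not know whether polylogarithmic length and polynomial time can be achieved together on all systems. Nor do we know whether a short hash can allow arbitrary *cyclic* fragments to be hashed from the hashes of their exits alone.

## A Proofs

### A.1 The Equations Have Solutions

Fix a minimal system with at most $n$ nodes and a cyclic component $S$ with epoch $e$. Fix pairwise distinct hashes for its exits, all with epochs below $e$. In this subsection only $R_e$ is random.

Let $X$ and the blocks be as in Definition 3.3. For $D\subseteq S$, let $\beta(D)$ be the number of blocks that meet $D$. The first lemma is the only place where we use the choice of $X$.

**Lemma A.1 (exchange).** *Let $A\subseteq D\subseteq S$, and suppose that every successor in $S$ of a node of $A$ lies in $D$. Then*

$$c(A)+|A\cap X|\ \le\ |D\setminus A|+\beta(D).$$

*Proof.* Put $X'=(X\cup D)\setminus A$. Then $S\setminus X'$ is the disjoint union of $A$ and $S\setminus(X\cup D)$, and no edge leads from the first set to the second. Every block that avoids $D$ is a cyclic component of the second set. Hence

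$$c(S\setminus X')\ge c(A)+\beta-\beta(D),\qquad |X'|\le|X|-|A\cap X|+|D\setminus A|.$$

Substituting these bounds into $c(S\setminus X')-|X'|\le\beta-|X|$ gives the claim. ∎

Every candidate $h$ is injective on $S$ together with its exits. By Observation 2.3, the inputs $\mathrm{in}_h(v)$ for $v\in S$ are therefore distinct. So each candidate is a solution with the same probability

$$p=\prod_{v\in S}p_v,\qquad p_v=\begin{cases}\delta/q&\text{if }v\in X,\\(1-\delta)/q&\text{otherwise.}\end{cases}$$

Fix a candidate $h$. Call a candidate $g$ *compatible* if $\mathrm{in}_g(v)=\mathrm{in}_h(u)$ implies $g(v)=h(u)$, for all $u,v\in S$. If $g$ and $h$ are both solutions, then both satisfy (M), and so $g$ is compatible.

For compatible $g$, put

$$A=\{v\in S:\mathrm{in}_g(v)\in\mathrm{in}_h(S)\},\qquad D=\{v\in S:g(v)\in h(S)\}.$$

Define $\theta:D\to S$ by $g(v)=h(\theta v)$, and extend $\theta$ by the identity on the exits. We call $(A,D,\theta)$ the *pattern* of $g$. Its *weight* is $w=|D\setminus A|+\beta(D)$.

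Compatibility gives $A\subseteq D$, and $\mathrm{in}_g(v)=\mathrm{in}_h(\theta v)$ for $v\in A$. Epochs distinguish the nodes of $S$ from the exits. So every successor in $S$ of a node $v\in A$ lies in $D$, and

$$\mathrm{lab}(\theta v)=\mathrm{lab}(v),\qquad \mathrm{succ}(\theta v)=\theta(\mathrm{succ}(v)).\tag{1}$$

Lemma A.1 now gives

$$c(A)+|A\cap X|\le w.\tag{2}$$

The set $A$ may be large even when the weight is small. Minimality nevertheless limits the number of patterns.

**Lemma A.2 (counting patterns).** *For fixed $h$, there are at most $(4n^3)^w$ patterns of weight $w$.*

*Proof.* Let $E=D\setminus A$, and let $T$ consist of the least node of each cyclic component of $A$. We claim that the pattern is determined by $T$ and the set of pairs $\{(v,\theta v):v\in E\}$. Each of these two sets has at most $w$ elements, by (2) and the definition of $w$. The claim therefore bounds the number of patterns by $(n+1)^w(n^2+1)^w\le(4n^3)^w$.

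Let compatible candidates $g_1,g_2$ have patterns $(A_i,D_i,\theta_i)$ with the same $T$, the same $E$, and $\theta_1=\theta_2$ on $E$.

First we show that $\theta_1=\theta_2$ on $A_1\cap A_2$. Consider the union of the identity relation with

$$\{(\theta_1v,\theta_2v):v\in A_1\cap A_2\}.$$

A successor $u$ of a node $v\in A_1\cap A_2$ is an exit, or lies in $E$, or lies in $A_1\cap A_2$. In each case $(\theta_1u,\theta_2u)$ belongs to the relation. By (1), the relation is a bisimulation. By minimality, it is the identity.

Next we show that $A_1=A_2$. Each $A_i$ is closed under successors within $S\setminus E$, so it is a union of components of $S\setminus E$. We argue by induction over these components, successors first.

A cyclic component lies in $A_i$ exactly when it meets $T$, and this condition does not depend on $i$.

Now let $\{v\}$ be an acyclic component with $v\in A_1$. By induction, each successor $u$ of $v$ is an exit, lies in $E$, or lies in $A_1\cap A_2$. Thus

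$$g_1(u)=h(\theta_1u)=h(\theta_2u)=g_2(u).$$

It follows that $\mathrm{in}_{g_2}(v)=\mathrm{in}_{g_1}(v)$, so $v\in A_2$. The converse is symmetric. ∎

Put $\eta=n/N^2$. Since $N\ge12n$, each of $n^2/q$, $n\delta$ and $4n^3/(q\delta)$ is at most $\eta$, and $\eta\le1/144$.

**Lemma A.3 (concentration).** *The number $Z$ of solutions satisfies $\Pr[Z\le\mathbb EZ/2]\le16\eta$.*

*Proof.* The ratio $\mathbb E[Z^2]/(\mathbb EZ)^2$ is the average, over all pairs of candidates $(h,g)$, of

$$\Pr[h\text{ and }g\text{ are solutions}]\,/\,p^2.$$

Fix $h$. An incompatible $g$ contributes $0$. For a compatible $g$, the equations at the nodes of $A$ repeat equations of $h$, and the other equations concern new, distinct inputs. At most $2n$ inputs are involved, so $g$ contributes

$$\prod_{v\in A}p_v^{-1}\ \le\ q^{|A|}\,\delta^{-|A\cap X|}\,(1-\delta)^{-n}\ \le\ \frac{q^{|A|}\,\delta^{-w}}{1-\eta}.$$

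The last step uses (2).

A pattern prescribes the hash $g(v)$ for every $v\in D$. This fixes the numbers on $D$. It also fixes $\nu_i$ for every block $B_i$ that meets $D$, because the nodes of $B_i$ have token $(i,\nu_i)$. So the fraction of candidates with a given pattern is at most

$$\frac{q^{-\beta(D)}}{q(q-1)\cdots(q-|D|+1)}\ \le\ \frac{q^{-|D|-\beta(D)}}{1-\eta}.$$

Multiplying the two bounds, a pattern of weight $w$ contributes at most $(q\delta)^{-w}(1-\eta)^{-2}$ to the average over $g$. By Lemma A.2,

$$\frac{\mathbb E[Z^2]}{(\mathbb EZ)^2}\ \le\ \frac1{(1-\eta)^2}\sum_{w\ge0}\Bigl(\frac{4n^3}{q\delta}\Bigr)^w\ \le\ \frac1{(1-\eta)^3}\ \le\ 1+4\eta.$$

Chebyshev's inequality completes the proof. ∎

### A.2 Solutions Separate Nodes

*Proof of Theorem 3.6.* The bounds on length and time follow from the definitions. For correctness, we may assume that the system is minimal. Wherever $h$ is defined, it satisfies (M). We must show that it is defined everywhere and injective.

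Distinct cyclic components have distinct codes. So their tags are distinct except with probability $n^2/q\le\eta$. Fix such tags. They determine the epoch of every node.

Let $V_e$ be the set of nodes with epoch $e$. At most $n$ of these sets are nonempty. Successors of nodes in $V_e$ have epoch at most $e$. For $e\ne0$, a nonempty $V_e$ consists of one cyclic component $S$ and some acyclic components.

Consider the epochs in increasing order. Suppose that $h$ is defined and injective on all nodes with epoch below $e$, and fix these values. They are independent of $R_e$ and $s_e$. Hashes with different epochs are different, so it suffices to consider collisions within $V_e$.

Let $e\neq0$. Each solution on $S$ extends to $V_e$ by (M). Call the solution *bad* if two nodes of $V_e$ then have the same number, and let $Z_{\rm bad}$ count the bad solutions.

Fix a candidate and query $R_e$ on its inputs. If it is a solution, continue through the remaining nodes of $V_e$, successors first, and stop at the first repeated number. Until then all hashes are distinct, so by Observation 2.3 every query is new. There are at most $n$ queries. Their answers are therefore independent, even though the queries are chosen adaptively.

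Each new number repeats an earlier one with probability at most $n/q$. Hence the candidate is a bad solution with probability at most $p\,n^2/q$. Summing over candidates gives $\mathbb EZ_{\rm bad}\le\eta\,\mathbb EZ$.

There are at most $q^{2n}$ candidates, so $s_e\bmod Z$ selects any given solution with probability at most $2/Z$. By Lemma A.3, the probability that $h$ is undefined or not injective on $V_e$ is at most

$$\Pr[Z\le\mathbb EZ/2]+\frac{4\,\mathbb EZ_{\rm bad}}{\mathbb EZ}\ \le\ 20\eta.$$

For $e=0$ there is no cyclic component, and the same sequence of queries gives the bound $\eta$.

In total, the failure probability is at most $21n\eta=21n^2/N^2<\varepsilon$. ∎

### A.3 The Efficient Schemes

In both efficient schemes, the hash of a node depends only on the isomorphism type of the rooted subsystem of the quotient reachable from it. So both are invariant. Below, the system is minimal, and we assume that the computation meets no collision of $H$.

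**Lemma A.4.** *All names are defined, and both $\mathrm{name}$ and $\mathrm{raw}$ are injective.*

*Proof.* We use induction in the order in which names are computed.

When a cyclic component $S$ is reached, its exits have distinct names. Two nodes with the same refined colour then have the same label and the same successors outside $S$. Their successors inside $S$ have the same colours. So the refined colouring, together with the identity outside $S$, is a bisimulation. By minimality, it numbers $S$ injectively.

Suppose that the name of $v$ repeats that of an earlier node $u$. The first argument of $H$ shows that either both nodes are pivots or neither is.

If neither is a pivot, they have the same label and, by induction, the same successors. This contradicts Observation 2.3.

If both are pivots, their components have the same description, and $u$ and $v$ have the same number. Matching the nodes of the two components by number preserves labels, internal edges and successors among the exits. Together with the identity, this matching is a bisimulation. So $u=v$, again a contradiction.

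Finally, injectivity of $\mathrm{raw}$ follows from that of $\mathrm{name}$ and Observation 2.3. ∎

**Lemma A.5.** *In a reducible system, every nonempty strongly connected set $B$ has a node $z$ such that all components of $B\setminus\{z\}$ have at most $|B|/2$ nodes.*

*Proof.* First, every nonempty strongly connected set $C$ has a *header*: a node of $C$ that dominates all of $C$. Suppose that two simple paths from the root first meet $C$ at different nodes $u$ and $u'$. Extend them within $C$ to simple paths that end at $u'$ and $u$ respectively. A simple path from the root contains no back edge. So $u$ and $u'$ reach each other without back edges, which contradicts reducibility.

Now consider the nodes of $B$ that dominate more than half of $B$. The header is one of them. Any two of them dominate a common node, so one dominates the other. Let $z$ be the one that is dominated by all the others.

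Suppose that a component $C$ of $B\setminus\{z\}$ has more than $|B|/2$ nodes. Its header $u$ then strictly dominates $z$, so some path from the root to $u$ avoids $z$. Also, $C$ contains a node dominated by $z$. Extending the path within $C$ to that node gives a contradiction. ∎

*Proof of Theorem 3.9.* For every $v\notin P_{<j}$, slot $j$ of $v$ is the largest slot $j$ of a successor. On acyclic components of $V\setminus P_{<j}$, this is the definition. In a cyclic component, $v$ has a successor in the same component, and the exits have smaller times.

Slot $j$ only ever holds rules of level-$j$ pivots. By Lemma A.4, the digest $\mathrm{raw}(v)$ is the trigger of a rule only if $v$ is the pivot of that rule.

So if $v$ is not a pivot, the step function finds no trigger and returns $h(v)$. If $v$ is a pivot of level $j$, the step function finds its rule in slot $j$ and nowhere else. It returns the name of $v$, keeps the slots up to $j$, and empties the others. This is again $h(v)$. Distinct nodes have distinct hashes by Lemma A.4.

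Minimization, sorting and colour refinement take $O(m\log n)$ time in total. At each level, the components, pivots and slots take $O(m)$ time. If the quotient is reducible, Lemma A.5 shows that the cyclic components at level $j$ have at most $n/2^{j-1}$ nodes. Hence $r\le\log_2n+1$. ∎

Corollary 3.10 follows from Theorem 3.9 and the next lemma.

**Lemma A.6.** *The quotient of the system of a closed $\lambda$-term is reducible.*

*Proof.* In the system itself, a node labelled $\uparrow$ has a single successor, the binder, which dominates it. Every cycle contains such a node.

A cycle in the quotient that avoided the label $\uparrow$ would lift to an infinite path that avoids it. This is impossible, so it remains to show that edges leaving $\uparrow$-nodes of the quotient are back edges.

A path in the quotient from the root to a $\uparrow$-node lifts to a path from the root to a $\uparrow$-node of the system. The lifted path passes through the binder of that node. The class of this binder is the unique successor of the original $\uparrow$-node, and it lies on the original path. ∎

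**Lemma A.7.** *Let $\rho=\lceil\sqrt k\log_2(2k)\rceil$. In a digraph with at most $k$ nodes and no cycle of length at most $2\rho$, a set $Y$ of $O(\sqrt k\log(2k))$ nodes that meets every cycle can be found in deterministic polynomial time.*

*Proof.* Put $\gamma=\log_2(2k)/\rho\le1/\sqrt k$. While a cyclic component $C$ remains, take its least node $v$.

The forward and backward balls of radius $\rho$ around $v$ in $C$ meet only in $v$, since there is no short cycle. As $|C|\ge3$, one of the two balls has at most $(|C|+1)/2\le2|C|/3$ nodes. In that direction, let $I_i$ be the set of nodes at distance less than $i$, and $L_i$ the set at distance exactly $i$.

Some $i\in\{1,\dots,\rho\}$ satisfies $|L_i|\le\gamma|I_i|$. Otherwise the ball would have more than $(1+\gamma)^\rho\ge2^{\gamma\rho}=2k$ nodes. Move $L_i$ from the graph into $Y$, and charge $\gamma$ to each node of $I_i$.

Every remaining component that meets $I_i$ now lies inside it. So the component of a node shrinks to at most $2/3$ of its size whenever the node is charged. Each node is therefore charged $O(\log(2k))$ times, which gives $|Y|=O(\gamma k\log(2k))$. ∎

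*Proof of Theorem 3.12.* The shared table of each node is the largest shared table of a successor, by the same argument as for slots. By Lemma A.4, a trigger matches only at its own pivot. There are three cases.

- A node on a chosen cycle has a successor on that cycle. The chosen cycles are disjoint, so the local table of that cycle is the only one that contains its rule. The step function copies this table and returns the right name.
- A node of $Y$ matches no local table, and finds its rule in the shared table.
- Every other node matches no rule and is named by its raw digest.

So (M) holds everywhere, and distinct nodes have distinct hashes by Lemma A.4. A local table has at most $2\rho$ rules, and Lemma A.7 bounds the shared table. Both have $O(\sqrt n\log n)$ words. All steps take polynomial time. ∎
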